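# INDEPENDENCE OF BLOCK PRECONDITIONERS FOR AUGMENTED SYSTEMS WITH AN INEXACT LEADING BLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Fischer, Ramage, Silvester and Wathen proved that definite and indefinite block diagonal preconditioners give identical minimum residual convergence for an augmented system, provided that the leading block is inverted exactly and the starting vector is suitably chosen. We determine which comparisons of this kind survive an inexact leading block, within a standard three-parameter family of diagonal, triangular and factorised block preconditioners. Under fixed spectral bounds on the blocks, and for initial residuals with one zero block, a preconditioner and its transpose converge alike, up to a constant factor and one step. Apart from this, any finitely many members of the family are independent. Given one system for each, with zero second residual block, there is a single system on which every preconditioner reproduces the convergence curve it has on its own system, up to a constant factor and a fixed delay. The eigenvalue bounds of the leading block need only be widened by an arbitrarily small $\varepsilon$. The factor depends on $\varepsilon$, but not on the dimension or the step. Without spectral bounds, any two strictly decreasing curves with the same initial value and length occur exactly for the definite and indefinite preconditioners. In the opposite direction, for an exact leading block and a Gaussian starting vector, these two curves agree at step $k$, with high probability, up to a factor polynomial in $k$ and independent of the matrix.

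*AMS subject classification:* 65F08, 65F10.

*Key words:* Augmented systems, block preconditioners, MINRES, GMRES, prescribed convergence.

## 1 Introduction.

Constrained optimisation, least squares and mixed finite element problems lead to linear systems with coefficient matrix

$$K=\begin{bmatrix}H&B^T\\B&0\end{bmatrix},\tag{1.1}$$

where $H$ is symmetric positive definite of order $n$ and $B$ is $m\times n$ with rank $m\le n$. Such a system is usually preconditioned by combining two symmetric positive definite approximations, one to the leading block and one to the Schur complement. We suppose that (1.1) has already been scaled symmetrically by their Cholesky factors. Thus $H=I$ means that the leading block is treated exactly. Up to a scalar factor, the usual combinations are

$$P=\begin{bmatrix}I&0\\\gamma B&I\end{bmatrix}\begin{bmatrix}I&0\\0&\delta I\end{bmatrix}\begin{bmatrix}I&\beta B^T\\0&I\end{bmatrix},\qquad \beta,\gamma,\delta\in\mathbf R,\quad\delta\ne0\tag{1.2}$$

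(see [7]). The choice $\beta=\gamma=0$ gives the block diagonal preconditioners, definite or indefinite according to the sign of $\delta$. If just one of $\beta,\gamma$ vanishes we obtain the block triangular ones, including that of Bramble and Pasciak [2]. By a *preconditioner* we mean a triple $(\beta,\gamma,\delta)$, which can be applied to a system of any size. Transposition exchanges $\beta$ and $\gamma$.

We work in exact arithmetic with the Euclidean norm. With $\Pi_k$ denoting the real polynomials of degree at most $k$, put

$$\rho_k(A,\mathbf r)=\min\{\|p(A)\mathbf r\|:\ p\in\Pi_k,\ p(0)=1\}.$$

A *problem* is a triple $S=(H,B,\mathbf r)$, where the initial residual $\mathbf r$ has norm one. We write

$$\rho_k(P,S)=\rho_k(KP^{-1},\mathbf r)$$

for the residual norms of right preconditioned GMRES [14]. Left preconditioned GMRES and, where it applies, MINRES [12] use the same search spaces. Their residual norms differ from these by a factor of at most the condition number of $P$. We call $\mathbf r$ *pure* if it has the form $(\mathbf f,\mathbf 0)$ or $(\mathbf 0,\mathbf g)$.

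How does the choice of $P$ affect convergence on a given problem? For $H=I$, $\beta=\gamma=0$ and $\mathbf r=(\mathbf 0,\mathbf g)$, Fischer, Ramage, Silvester and Wathen [4] proved that neither the sign nor the size of $\delta$ has any effect. They noted that the sign is also irrelevant for $\mathbf r=(\mathbf f,\mathbf 0)$, and observed experimentally that it hardly matters for a random starting vector. Other exact comparisons, again with an exactly inverted block, are given in [10, 17]. For $H\ne I$ much is known about eigenvalues and inner products [1, 8, 11, 13], and the worst cases of the two signs over a class of saddle point matrices are compared in [15]. These results leave open whether the performance of one preconditioner on a given problem restricts that of another.

Section 2 contains the algebra needed for our main result, which is proved in Section 3. Let $P_1,\dots,P_\ell$ be preconditioners, no two equal or transposed. Let $S_1,\dots,S_\ell$ be problems with residuals $(\mathbf f_i,\mathbf 0)$ and common bounds on the eigenvalues of $H$ and the singular values of $B$. We construct one problem $S$ with pure residual such that

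$$\rho_k(P_i,S)\ge C^{-1}\rho_k(P_i,S_i),\qquad \rho_{k+d}(P_i,S)\le C\rho_k(P_i,S_i)\tag{1.3}$$

for all $i$ and $k$. The bounds on $B$ are retained, and those on $H$ are widened by an arbitrarily small $\varepsilon$. The delay $d$ depends only on $\ell$. The constant $C$ depends only on the preconditioners, the bounds and $\varepsilon$. In particular, the indefinite preconditioner can terminate in a bounded number of steps while the definite one converges at the Chebyshev rate, or conversely, even though $B$ is well conditioned and $H$ is nearly $I$. We also show that the exclusion of transposes is necessary.

In Section 4 we give up the spectral bounds and prescribe the curves of the two signs exactly. The model here is the theorem of Greenbaum, Pták and Strakoš [5] on a single GMRES curve. Matalon and Spillane [9] prescribe two curves simultaneously by constructing a general matrix together with a weight or a preconditioner. In our setting the preconditioners are fixed beforehand and the matrix must have the form (1.1). In Section 5 we return to an exact leading block and prove a quantitative form of the observation in [4] about random starting vectors.

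## 2 Matrix properties.

Let $\mathcal I,\mathcal J\subset(0,\infty)$ be compact intervals. We always assume that $\mathcal J$ has positive length, whereas $\mathcal I$ may be a point. Denote by $\mathcal C(\mathcal I,\mathcal J)$ the class of problems, of all sizes, for which the eigenvalues of $H$ lie in $\mathcal I$ and the $m$ singular values of $B$ lie in $\mathcal J$. On this class $\|K\|$ and $\|K^{-1}\|$ are bounded [13]. For fixed $(\beta,\gamma,\delta)$, so are $\|P\|$ and $\|P^{-1}\|$.

The search spaces are spanned by the coefficients of the expansion of $(\lambda P-K)^{-1}\mathbf r$ at infinity, where

$$\lambda P-K=\begin{bmatrix}\lambda I-H&(\lambda\beta-1)B^T\\(\lambda\gamma-1)B&\lambda(\delta I+\beta\gamma BB^T)\end{bmatrix}.\tag{2.1}$$

Suppose that $B=\operatorname{diag}(\sigma_1I,\sigma_2I)$, where the numbers $w_j=\sigma_j^2$ are positive and distinct and $\delta+\beta\gamma w_j\ne0$. Eliminating the second block from (2.1) leaves the matrix

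$$\operatorname{diag}(\xi_1I,\xi_2I)-H,\qquad \xi_j(\lambda)=\frac{\delta\lambda+(\beta+\gamma)w_j-w_j/\lambda}{\delta+\beta\gamma w_j}.\tag{2.2}$$

The preconditioner therefore enters through a curve in the $(\xi_1,\xi_2)$-plane.

**LEMMA 2.1.** *The curve (2.2) is a nondegenerate hyperbola. Two preconditioners have the same hyperbola only if they are equal or transposed.*

PROOF. Introduce the affine coordinates

$$X_j=(1+\beta\gamma w_j/\delta)\,\xi_j-(\beta+\gamma)w_j/\delta .$$

On the curve we have $X_j=\lambda-w_j/(\delta\lambda)$. It is therefore the hyperbola on which

$$\Gamma_P(\xi_1,\xi_2)=(X_1-X_2)(w_2X_1-w_1X_2)-(w_2-w_1)^2/\delta$$

vanishes. The slopes of its asymptotes have the sum

$$\Big(1+\frac{w_2}{w_1}\Big)\frac{1+w_1\beta\gamma/\delta}{1+w_2\beta\gamma/\delta},$$

which determines $\beta\gamma/\delta$. The centre $X_1=X_2=0$ then determines $(\beta+\gamma)/\delta$. The functions $X_j$ are now known, so any point of the curve determines $\delta$. Finally, $\beta+\gamma$ and $\beta\gamma$ determine $\beta$ and $\gamma$ up to order. □

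We use this to build a small system in which a chosen direction is reached by only one of the preconditioners.

**LEMMA 2.2.** *Let $P_1,\dots,P_\ell$ be preconditioners, no two equal or transposed. Let $\nu=2\ell-1$ and $0<\varepsilon<h$. There are matrices $H_0=H_0^T$ and $B_0$ of order $2\nu^2$, with $\|H_0-hI\|\le\varepsilon/2$ and the singular values of $B_0$ in $\mathcal J$, and unit vectors $\mathbf u,\mathbf z_1,\dots,\mathbf z_\ell$, with the following property. If $K_0$ is the associated matrix (1.1) and $\mathbf r_0$ is either $(\mathbf u,\mathbf 0)$ or $(\mathbf 0,\mathbf u)$, then*

$$F_{ij}(\lambda)=(\mathbf z_i,\mathbf 0)^T(\lambda P_j-K_0)^{-1}\mathbf r_0$$

*vanishes identically if and only if $i\ne j$.*

PROOF. Choose distinct $\sigma_1,\sigma_2\in\mathcal J$ for which the denominators in (2.2) are nonzero for all $\ell$ preconditioners. Choose distinct $h_1,\dots,h_\nu\in[h,h+\varepsilon/4]$. Put $D=\operatorname{diag}(h_a)$ and $t=\varepsilon/(4\nu)$, and let $\mathbf 1$ be the vector of $\nu$ ones. We take $H_0$ and $B_0$ to be direct sums of $\nu$ copies of

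$$\begin{bmatrix}D&t\mathbf 1\mathbf 1^T\\t\mathbf 1\mathbf 1^T&D\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}\sigma_1I&0\\0&\sigma_2I\end{bmatrix}.$$

Within one copy, consider the inverse of the matrix (2.2). By elimination, its entry in row $\nu+b$ and column $a$, for $1\le a,b\le\nu$, is

$$\frac{t}{(\xi_1-h_a)(\xi_2-h_b)\,[1-t^2\mu(\xi_1)\mu(\xi_2)]},\qquad \mu(\xi)=\sum_{c=1}^{\nu}\frac1{\xi-h_c}.\tag{2.3}$$

The denominator does not vanish identically on any of our curves, because both $|\xi_1|$ and $|\xi_2|$ tend to infinity with $\lambda$.

The polynomial $\Phi_i=\prod_{j\ne i}\Gamma_{P_j}$ has degree $\nu-1$. With $\omega(\xi)=\prod_a(\xi-h_a)$, partial fractions in each variable give real numbers $z_{iab}$, not all zero, such that

$$\frac{\Phi_i(\xi_1,\xi_2)}{\omega(\xi_1)\omega(\xi_2)}=\sum_{a,b}\frac{z_{iab}}{(\xi_1-h_a)(\xi_2-h_b)} .$$

In copy number $a$, let $\mathbf u$ equal $\mathbf e_a$ and let $\mathbf z_i$ equal $\sum_bz_{iab}\mathbf e_{\nu+b}$. Then normalise these vectors.

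Elimination of the second block in (2.1) turns the right-hand side $(\mathbf u,\mathbf 0)$ into $\mathbf u$. It turns $(\mathbf 0,\mathbf u)$ into

$$\frac{(1-\lambda\beta)\sigma_1}{\lambda(\delta+\beta\gamma w_1)}\,\mathbf u .$$

In both cases (2.3) shows that $F_{ij}$ is a nonzero rational function times the restriction of $\Phi_i$ to the hyperbola of $P_j$. This restriction is zero for $j\ne i$. It is not identically zero for $j=i$, by Lemma 2.1, since distinct hyperbolas meet in finitely many points. □

## 3 Convergence of minimum residual methods.

We first describe what happens when a large matrix is attached to a small one through a single direction. The polynomial $\pi$ in the proof is the numerator of a transfer function, a standard device of linear systems theory [6]. We write $\mathcal K_k(A,\mathbf b)=\operatorname{span}\{\mathbf b,\dots,A^{k-1}\mathbf b\}$.

**LEMMA 3.1.** *Let*

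$$A=\begin{bmatrix}A_1&A_{12}\\\mathbf b\boldsymbol\psi^T&A_2\end{bmatrix},\qquad \mathbf r=\begin{bmatrix}\mathbf r_0\\\mathbf 0\end{bmatrix},\qquad F(\lambda)=\boldsymbol\psi^T(\lambda I-A_1)^{-1}\mathbf r_0,$$

*where $A_1$ is nonsingular of order $N$, $\|\mathbf b\|=1$, and $\|A\|,\|A^{-1}\|,\|A_2^{-1}\|\le M$.*

(i) *If $F\equiv0$, then $p(A)\mathbf r=(p(A_1)\mathbf r_0,\mathbf 0)$ for every polynomial $p$.*

(ii) *If $F\not\equiv0$, there is a constant $C$, depending only on $A_1,\boldsymbol\psi,\mathbf r_0$ and $M$, such that for all $k\ge0$*

$$\rho_k(A,\mathbf r)\ge C^{-1}\rho_k(A_2,\mathbf b),\qquad\rho_{k+N}(A,\mathbf r)\le C\rho_k(A_2,\mathbf b).$$

PROOF. In case (i) we have $\boldsymbol\psi^TA_1^k\mathbf r_0=0$ for all $k\ge0$, and the assertion follows by induction.

In case (ii), put $V_k=\mathbf R^N\oplus\mathcal K_k(A_2,\mathbf b)$. Since $\boldsymbol\psi\neq\mathbf 0$,

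$$V_k=V_0+AV_0+\dots+A^kV_0.\tag{3.1}$$

Let $j\ge0$ be the order of vanishing of $F$ at zero. Thus $\boldsymbol\psi^TA_1^{-i}\mathbf r_0$ is zero for $1\le i\le j$ and nonzero for $i=j+1$. It follows that

$$A^{-i}\mathbf r=(A_1^{-i}\mathbf r_0,\mathbf 0)\in V_0,\qquad 0\le i\le j.\tag{3.2}$$

Write $\mathbf w=A^{-j-1}\mathbf r=(\mathbf w_1,\mathbf w_2)$ and $\alpha=\boldsymbol\psi^T\mathbf w_1$. The two block rows of $A\mathbf w=A^{-j}\mathbf r$ give

$$\mathbf w_2=-\alpha A_2^{-1}\mathbf b,\qquad \alpha\,(1-\boldsymbol\psi^TA_1^{-1}A_{12}A_2^{-1}\mathbf b)=\boldsymbol\psi^TA_1^{-j-1}\mathbf r_0 .$$

The second equation bounds $|\alpha|$ away from zero, and $|\alpha|\le M^{j+1}\|\boldsymbol\psi\|\|\mathbf r_0\|$. Hence

$$\operatorname{dist}(\mathbf w,V_k)=|\alpha|\operatorname{dist}\big(A_2^{-1}\mathbf b,\mathcal K_k(A_2,\mathbf b)\big)$$

lies between two constant multiples of $\rho_k(A_2,\mathbf b)$. It remains to compare this distance with the residual norms for $A$.

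If $p\in\Pi_k$ and $p(0)=1$, then $A^{-j-1}p(A)\mathbf r\in\mathbf w+V_k$ by (3.1) and (3.2). Therefore $\operatorname{dist}(\mathbf w,V_k)\le M^{j+1}\rho_k(A,\mathbf r)$, which gives the first inequality.

For the second, let the columns of $Z$ be a basis of the orthogonal complement of $\boldsymbol\psi$, and set

$$G(\lambda)=[\,(\lambda I-A_1)Z,\ \mathbf r_0\,],\qquad\pi(\lambda)=\det G(\lambda).$$

Then $\pi$ is a nonzero constant multiple of $\det(\lambda I-A_1)F(\lambda)$. So $\pi=\lambda^j\tilde\pi$ with $\tilde\pi(0)\ne0$, and $\deg\pi<N$.

Consider the linear map which sends a vector polynomial $\sum_i\lambda^i\mathbf v_i$, with $\mathbf v_i\in\mathbf R^N$, to $\sum_iA^i(\mathbf v_i,\mathbf 0)$. It annihilates all polynomial multiples of the first $N-1$ columns of $G$. Applying it to the identity $\pi\mathbf v=G\operatorname{adj}(G)\mathbf v$ shows that $\pi(A)V_0\subset\mathcal K_N(A,\mathbf r)$. By (3.1),

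$$\pi(A)V_k\subset\mathcal K_{k+N}(A,\mathbf r).$$

Let $\mathbf v$ be the point of $V_k$ nearest to $\mathbf w$, and write $\pi(A)\mathbf v=q(A)\mathbf r$ with $q\in\Pi_{k+N-1}$. Then

$$A\,\pi(A)(\mathbf w-\mathbf v)=\big(\tilde\pi(A)-Aq(A)\big)\mathbf r .$$

The polynomial on the right lies in $\Pi_{k+N}$ and takes the value $\tilde\pi(0)$ at zero. Thus

$$\rho_{k+N}(A,\mathbf r)\le\frac{\|A\pi(A)\|}{|\tilde\pi(0)|}\operatorname{dist}(\mathbf w,V_k).$$

The polynomial $\pi$ depends only on $A_1,\boldsymbol\psi$ and $\mathbf r_0$, so the proof is complete. □

We can now prove the main result.

**THEOREM 3.2.** *Let $P_1,\dots,P_\ell$ be preconditioners of the form (1.2), no two equal or transposed. Let $0<\varepsilon<\min\mathcal I$ and $d=8(2\ell-1)^2$. There is a constant $C$, depending only on the preconditioners, $\mathcal I$, $\mathcal J$ and $\varepsilon$, with the following property.*

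*For any problems $S_1,\dots,S_\ell\in\mathcal C(\mathcal I,\mathcal J)$ with residuals of the form $(\mathbf f_i,\mathbf 0)$, there is a problem*

$$S\in\mathcal C(\mathcal I+[-\varepsilon,\varepsilon],\ \mathcal J)$$

*such that (1.3) holds for $i=1,\dots,\ell$ and all $k\ge0$. The residual of $S$ may be taken of either pure form. If $\mathcal I=\{1\}$, the leading block of $S$ satisfies $\|H-I\|\le\varepsilon$ and $\operatorname{rank}(H-I)\le d\ell$.*

PROOF. Apply Lemma 2.2 with some $h\in\mathcal I$, and choose $\mathbf r_0$ of the desired form. The order of $K_0$ is $N=4\nu^2=d/2$. Let $H_i,B_i,K_i$ be the matrices of $S_i$, and define

$$\tilde H_i=\begin{bmatrix}H_0&\frac\varepsilon2\mathbf z_i\mathbf f_i^T\\\frac\varepsilon2\mathbf f_i\mathbf z_i^T&H_i\end{bmatrix},\qquad\tilde B_i=\begin{bmatrix}B_0&0\\0&B_i\end{bmatrix}.$$

Give this system the residual $\mathbf r_0$ in the rows of $K_0$ and zero in the remaining rows. Let $S$ be the direct sum of these $\ell$ systems, with the residual divided by $\sqrt\ell$. Since $\|\tilde H_i-\operatorname{diag}(hI,H_i)\|\le\varepsilon$, the problem $S$ lies in the stated class. If $\mathcal I=\{1\}$, each $\tilde H_i-I$ has rank at most $2\nu^2+1\le d$.

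Fix $j$ and precondition with $P_j$. The matrix (1.2) does not involve $H$, so it does not couple $K_0$ with $K_i$. After a symmetric permutation, the $i$th summand of the preconditioned matrix has the form in Lemma 3.1, with

$$A_1=K_0P_j^{-1},\quad A_2=K_iP_j^{-1},\quad\mathbf b=(\mathbf f_i,\mathbf 0),\quad\boldsymbol\psi^T=\tfrac\varepsilon2(\mathbf z_i,\mathbf 0)^TP_j^{-1}.$$

Here $F=\frac\varepsilon2F_{ij}$. The data $A_1,\boldsymbol\psi,\mathbf r_0$ do not depend on $S_1,\dots,S_\ell$, and $M$ can be chosen independently of them.

Part (ii) of the lemma applies to summand $j$. Discarding the other summands can only reduce the minimal residual, so the first inequality of (1.3) follows.

Part (i) applies to every other summand. Their residuals are therefore annihilated by the characteristic polynomial $\chi$ of $A_1$. Multiply the optimal polynomial in $\Pi_{k+N}$ for summand $j$ by $\chi/\chi(0)$. This removes the other summands and increases the residual in summand $j$ by at most a constant factor. The degree is at most $k+2N=k+d$, which gives the second inequality. □

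The hypothesis on transposes cannot be dropped.

**THEOREM 3.3.** *For every preconditioner $P$ there is a constant $C=C(P,\mathcal I,\mathcal J)$ such that*

$$\rho_{k+1}(P^T,S)\le C\rho_k(P,S)$$

*for all $k\ge0$ and all $S\in\mathcal C(\mathcal I,\mathcal J)$ with pure residual.*

PROOF. Let $E=\operatorname{diag}(\gamma I,\beta I)$. From (2.1),

$$(I-\lambda E)(\lambda P-K)=(\lambda P^T-K)(I-\lambda E).$$

A pure residual satisfies $E\mathbf r=c\,\mathbf r$ with $c\in\{\beta,\gamma\}$. With $T=P^{-1}K$, $T'=P^{-T}K$ and $\mathbf x=K^{-1}\mathbf r$, we obtain

$$(1-c\lambda)(\lambda I-T')^{-1}T'\mathbf x=(I-\lambda E)(\lambda I-T)^{-1}T\mathbf x .$$

Multiply by $p(\lambda)/\lambda$ and integrate over small circles about the eigenvalues of $T$ and $T'$, none of which is zero. The result is

$$(I-cT')\,p(T')\mathbf x=(I-ET)\,p(T)\mathbf x .$$

Now take the optimal $p\in\Pi_k$ for $P$. Since $p(KP^{-1})\mathbf r=Kp(T)\mathbf x$, and similarly for $P^T$, the assertion follows from the boundedness of $\|K(I-ET)K^{-1}\|$. □

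For the next two corollaries we need a simple family of problems. Let $\mathcal J=[s_-,s_+]$, and put

$$a=\frac{s_++s_-}2,\qquad\tau_*=\frac{s_+-s_-}{s_++s_-}.$$

For $0\le\tau\le\tau_*$, let $S(\tau,m)$ have $H=hI$ and $\mathbf r=(\mathbf e_1,\mathbf 0)$, with $B$ upper bidiagonal of order $m$, diagonal entries $a$ and superdiagonal entries $\tau a$. The singular values of $B$ lie in $\mathcal J$. The solution of $K(\mathbf x,\mathbf y)=\mathbf r$ is

$$\mathbf x=\mathbf 0,\qquad y_j=(-\tau)^{j-1}/a .$$

In the ordering $x_1,y_1,x_2,y_2,\dots$ the matrix $K$ is tridiagonal, and $P^{-1}$ has at most two nonzero diagonals on each side of the main one. The $k$th search space thus involves only the first $3k$ coordinates. Hence, for every $P$,

$$\rho_k(P,S(\tau,m))>0\qquad\text{if }\tau>0,\ 3k<2m.\tag{3.3}$$

If $P$ is block diagonal and $\tau>0$, the $k$th search space is exactly the span of the first $k$ coordinate vectors. If $\tau=0$ the iteration terminates after two steps. For block diagonal $P$ we therefore have

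$$C^{-1}\tau^k\le\rho_{2k}(P,S(\tau,m))\le C\tau^k,\qquad1\le k<m,\tag{3.4}$$

with $C$ depending only on $h$ and $\mathcal J$.

**COROLLARY 3.4.** *Let $\mathcal I$ and $\mathcal J$ have positive length, and let $P,P'$ be of the form (1.2). The following are equivalent.*

(i) *There are a constant $C$ and a function $\varphi:\mathbf N\to\mathbf N$ such that $\rho_{\varphi(k)}(P',S)\le C\rho_k(P,S)$ for all $k$ and all $S\in\mathcal C(\mathcal I,\mathcal J)$ with pure residual.*

(ii) *$P'=P$ or $P'=P^T$.*

PROOF. By Theorem 3.3, (ii) implies (i). Suppose that (ii) fails, and choose $[h-\varepsilon,h+\varepsilon]\subset\mathcal I$. Apply Theorem 3.2 with the interval $\{h\}$, assigning $S(0,1)$ to $P$ and $S(\tau_*,m)$ to $P'$. The first of these has order two, so $\rho_{d+2}(P,S)=0$. By (3.3), $\rho_{\varphi(d+2)}(P',S)>0$ when $m$ is large. Thus (i) fails. □

**COROLLARY 3.5.** *Let $P_1,\dots,P_\ell$ be distinct block diagonal preconditioners of the form (1.2), and let $0<\varepsilon<1$. For any $\tau_1,\dots,\tau_\ell\in[0,\tau_*]$ and any $m$, there is a problem $S$ with $\|H-I\|\le\varepsilon$, singular values of $B$ in $\mathcal J$, and residual of either pure form, such that*

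$$\rho_{2k}(P_i,S)\ge C^{-1}\tau_i^k,\qquad\rho_{2k+d}(P_i,S)\le C\tau_i^k,\qquad1\le k<m.$$

*The constant $C$ depends only on the preconditioners, $\mathcal J$ and $\varepsilon$.*

PROOF. Take $S_i=S(\tau_i,m)$ with $h=1$ in Theorem 3.2, and use (3.4). □

For $H=I$ and $\mathbf r=(\mathbf 0,\mathbf g)$, all these preconditioners give the same curve [4], and $\tau_*$ is its Chebyshev bound per double step. Corollary 3.5 shows that any positive tolerance on $H$ allows their rates to range independently over the whole of $[0,\tau_*]$. This is consistent with perturbation bounds for GMRES [16] because $C$ depends on $\varepsilon$. The curves may remain close until the residual is small, and separate afterwards.

## 4 Prescribed residual norms.

If no bounds are placed on the conditioning, the constant and the delay can be removed for the two signs. Take $P=\operatorname{diag}(I,\pm I)$, so that

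$$A^\pm=KP^{-1}=\begin{bmatrix}H&\pm B^T\\B&0\end{bmatrix},\qquad\rho_k^\pm=\rho_k(A^\pm,\mathbf r).$$

The numbers $\rho_k^+$ are the MINRES residual norms for $K$. By an orthogonal similarity, the numbers $\rho_k^-$ are the GMRES residual norms for the system with its second block row negated, which is the form used in [4].

We shall lengthen a curve by adding a very large block with a very small residual. Recall that $\mathbf r$ is *cyclic* for $A$ if its Krylov vectors span the whole space. For nonsingular $A$ of order $N$, this is equivalent to $\rho_{N-1}(A,\mathbf r)>0$.

**LEMMA 4.1.** *Let $\mathbf r_1$ be cyclic for a nonsingular matrix $A_1$ of order $N$, and let $\mathbf v$ be cyclic for a matrix $D$ of order $N'$. Suppose that $A$ and $\mathbf r$ depend on $L$ and that, as $L\to\infty$,*

$$A/L\to\operatorname{diag}(0,D),\qquad A^k\mathbf r\to(A_1^k\mathbf r_1,\mathbf 0)\quad(0\le k<N),\qquad A^N\mathbf r\to(A_1^N\mathbf r_1,\mathbf v).$$

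*Then $\rho_k(A,\mathbf r)\to\rho_k(A_1,\mathbf r_1)$ for $k<N$, and*

$$\rho_{N+j}(A,\mathbf r)^{-2}\to\rho_{N-1}(A_1,\mathbf r_1)^{-2}+(\det A_1)^2\rho_j(D,\mathbf v)^{-2},\qquad0\le j<N'.\tag{4.1}$$

*If the data depend continuously on a parameter in a compact set and the hypotheses hold uniformly, so do the conclusions.*

PROOF. For a basis $p_0,\dots,p_k$ of $\Pi_k$, let $G$ be the Gram matrix of the vectors $p_i(A)\mathbf r$, and let $c_i=p_i(0)$. If $G$ is nonsingular, then $\rho_k^{-2}=\mathbf c^TG^{-1}\mathbf c$. Let $\chi$ be the characteristic polynomial of $A_1$, and use the basis

$$1,\lambda,\dots,\lambda^{N-1},\ \chi(\lambda),\ (\lambda/L)\chi(\lambda),\ (\lambda/L)^2\chi(\lambda),\dots$$

The corresponding vectors tend to $(A_1^i\mathbf r_1,\mathbf 0)$ and $(\mathbf 0,D^j\mathbf v)$. So $G$ has a nonsingular block diagonal limit. The only nonzero entries of $\mathbf c$ are $c_0=1$ and $c_N=\chi(0)$, and the assertions follow. □

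It will be enough to attain the prescribed values approximately. Regard them as a point $\boldsymbol\alpha_*$, and let $\Omega$ be a small closed ball of admissible data centred there. Suppose that we have problems depending continuously on $\boldsymbol\alpha\in\Omega$, with cyclic residuals, whose relative residual norms $\Psi(\boldsymbol\alpha)$ differ from $\boldsymbol\alpha$ by less than the radius of $\Omega$. Then

$$\boldsymbol\alpha\mapsto\boldsymbol\alpha_*+\boldsymbol\alpha-\Psi(\boldsymbol\alpha)$$

maps $\Omega$ continuously into itself. At a Brouwer fixed point we have $\Psi(\boldsymbol\alpha)=\boldsymbol\alpha_*$. In the next two proofs, all constructions are continuous on $\Omega$ and all limits are uniform there. The residual is normalised at the end.

**THEOREM 4.2.** *Let $N\ge2$, and let*

$$1=\alpha_0^\pm>\alpha_1^\pm>\dots>\alpha_{N-1}^\pm>0$$

*be any two sequences. There is a problem of order $N$, with $H$ diagonal and a single constraint, for which $\rho_k^\pm=\alpha_k^\pm$ for $0\le k<N$.*

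PROOF. For $N=2$, take $H=1$, $B=\sigma$ and $\mathbf r$ proportional to $(1,\tau)$. The signed tangents of the angles between $\mathbf r$ and $A^\pm\mathbf r$ are

$$\frac{\sigma(1-\tau^2)-\tau}{1+2\sigma\tau}\qquad\text{and}\qquad\sigma(1+\tau^2)-\tau .$$

Put $t_\pm=\alpha_1^\pm/\sqrt{1-(\alpha_1^\pm)^2}$. It suffices to make these tangents equal to $-t_+$ and $t_-$ respectively. This is achieved by $\sigma=(t_-+\tau)/(1+\tau^2)$ if $\tau>0$ satisfies

$$2\tau^3+(t_--3t_+)\tau^2-2t_+t_-\tau-(t_++t_-)=0 .$$

By Descartes' rule of signs there is exactly one positive root, and it is simple. It therefore depends continuously on the data.

Now suppose that a system of order $N\ge2$ attains the first $N$ values of each sequence so accurately that $\rho^\pm_{N-1}>\alpha_N^\pm$. Denote its matrices by $A_1^\pm$, and let $g\neq0$ be the constraint component of its residual. Append one unknown, with diagonal entry $L$ in $H$, entry $bL^{1-N}/g$ in $B$, and entry $aL^{-N}$ in the residual. The new component $t_k$ of $(A^\pm)^k\mathbf r$ satisfies

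$$t_1=(a\pm b)L^{1-N},\qquad t_{k+1}=Lt_k+O(L^{1-N})\quad(1\le k<N).$$

Hence $L^{N-k}t_k\to a\pm b$ for $1\le k\le N$. The coupling tends to zero, so the old components tend to their former values for $k\le N$. Lemma 4.1 applies with $D=1$ and $\mathbf v=a\pm b$. Choose $a$ and $b$ so that, for both signs,

$$a\pm b=|\det A_1^\pm|\,\big[(\alpha_N^\pm)^{-2}-(\rho_{N-1}^\pm)^{-2}\big]^{-1/2}.\tag{4.2}$$

By (4.1) the new residual norms at step $N$ tend to $\alpha_N^\pm$, while the earlier ones tend to their former values. Induction gives approximations of any accuracy, and the fixed point argument makes them exact. □

Strict decrease cannot simply be replaced by monotonicity. Suppose that $\rho_1^+=1$, where $\mathbf r=(\mathbf f,\mathbf g)$. Then $\mathbf f^TH\mathbf f=-2\mathbf g^TB\mathbf f$, and so

$$(\mathbf f,-\mathbf g)^TA^-\mathbf r=2\,\mathbf r^TA^-\mathbf r .$$

This forces $\rho_1^-\ge\sqrt3/2$.

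The next result applies directly to the starting vectors of [4]. When $H=I$ these give two identical staircases. For $H$ arbitrarily close to $I$, only the first stair must agree.

**THEOREM 4.3.** *Let $\varepsilon>0$ and $n\ge2$, and let*

$$1=\alpha_0^\pm>\alpha_1^\pm>\dots>\alpha_{n-1}^\pm>0 .$$

*There is a problem with $\mathbf r=(\mathbf 0,\mathbf g)$, $\|H-I\|<\varepsilon$ and $\rho_{2k}^\pm=\alpha_k^\pm$ for $0\le k<n$ if and only if $\alpha_1^+=\alpha_1^-$. In that case it can be chosen of order $2n$, with $H-I$ of rank two.*

PROOF. For such a residual, $A^\pm\mathbf r$ and $(A^\pm)^2\mathbf r$ depend on the sign only through a factor $\pm1$. Hence $\rho_2^+=\rho_2^-$ for every $H$. This proves necessity, and it allows us to treat $\alpha_1^+=\alpha_1^-$ as a single coordinate in $\Omega$.

For sufficiency we may assume that $\varepsilon<1$. We construct systems with

$$H=I+\mathbf e_2\mathbf c^T+\mathbf c\mathbf e_2^T,\qquad c_2=0,\quad\|\mathbf c\|<\varepsilon,$$

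for which $\mathbf u=B^T\mathbf g$ satisfies $u_2=0$ and $\mathbf c^T\mathbf u\ne0$. Begin with

$$B=\begin{bmatrix}1&0\\\tau&1\end{bmatrix},\qquad\mathbf g=\mathbf e_1,\qquad\frac{\tau}{\sqrt{1+\tau^2}}=\alpha_1^\pm .$$

For $H=I$ the residual is cyclic and $\rho_2^\pm=\rho_3^\pm=\alpha_1^\pm$. For $\mathbf c$ a small nonzero multiple of $\mathbf e_1$, these values are attained as accurately as we wish.

Suppose that a system of even order $N\ge4$ has been constructed, so accurately that $\rho^\pm_{N-1}>\alpha^\pm_{N/2}$. Append a diagonal entry $L$ to $B$, the entry $aL^{-N}$ to $\mathbf g$, and the entry $bL^{3-N}/(\mathbf c^T\mathbf u)$ to $\mathbf c$. For large $L$ the conditions on $\mathbf c$ and $\mathbf u$ persist. For the enlarged system,

$$(A^\pm)^3\mathbf r=(B^TB\mathbf u\pm H^2\mathbf u,\ \pm BH\mathbf u),\qquad H^2\mathbf u=\mathbf u+(\mathbf c^T\mathbf u)(2\mathbf e_2+\mathbf c).$$

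Let $\mathbf t_k\in\mathbf R^2$ contain the two new components of $(A^\pm)^k\mathbf r$. Then $\mathbf t_k\to\mathbf 0$ for $k\le3$, and $L^{N-3}\mathbf t_3\to(a\pm b)\mathbf e_1$. For $3\le k<N$,

$$\mathbf t_{k+1}=(LD+O(1))\,\mathbf t_k+O(L^{3-N}),\qquad D=\begin{bmatrix}0&\pm1\\1&0\end{bmatrix}.$$

The coupling again tends to zero, so Lemma 4.1 applies with $\mathbf v=(a\pm b)D^{N-3}\mathbf e_1$. Since $D\mathbf v$ is orthogonal to $\mathbf v$, we have $\rho_0(D,\mathbf v)=\rho_1(D,\mathbf v)=|a\pm b|$. Choose $a,b$ by (4.2), with $\alpha^\pm_{N/2}$ in place of $\alpha_N^\pm$. Then both $\rho_N^\pm$ and $\rho_{N+1}^\pm$ tend to $\alpha_{N/2}^\pm$. Induction and the fixed point argument complete the proof. □

## 5 Random starting vectors.

We now show that, for an exact leading block, the equivalence of the two signs extends in approximate form to random starting vectors. Throughout this section $H=\eta I$ with $\eta>0$, and $B$ may have any rank. The right-hand side $(\mathbf f,\mathbf 0)$ is fixed, and

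$$\mathbf r=(\mathbf f,\mathbf 0)-K\mathbf x_0,\tag{5.1}$$

where $\mathbf x_0$ has independent centred Gaussian entries of equal positive variance. We do not normalise $\mathbf r$. Rescaling allows us to take both $\eta$ and the variance equal to one in the proofs.

The singular value decomposition of $B$ splits $K$ and $A^\pm$ into blocks

$$K_i=\begin{bmatrix}1&\sigma\\\sigma&0\end{bmatrix},\qquad A_i^\pm=\begin{bmatrix}1&\pm\sigma\\\sigma&0\end{bmatrix},\qquad\sigma>0,$$

together with blocks $[1]$ and $[0]$. The residual vanishes on the blocks $[0]$, and we discard them. Define the quadratic forms

$$Q_i^\pm(p)=\|p(A_i^\pm)\mathbf r_i\|^2,\qquad Q^\pm=\sum_iQ_i^\pm,$$

and let $(\phi_k^\pm)^2$ be the minimum of $\mathbf EQ^\pm(p)$ over $p\in\Pi_k$ with $p(0)=1$.

**LEMMA 5.1.** *For all $B$, $\mathbf f$ and $k$, we have $\phi_k^\pm\le(1+\sqrt2)\,\phi_k^\mp$.*

PROOF. Every polynomial can be written uniquely as $p(\lambda)=e(\lambda^2-\lambda)+\lambda\,o(\lambda^2-\lambda)$, with polynomials $e$ and $o$. Put

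$$p^\#(\lambda)=e(\lambda-\lambda^2)+\lambda\,o(\lambda-\lambda^2).$$

This defines an involution of $\Pi_k$ which preserves $p(0)$ and $p(1)$. As in [4], $(A_i^\pm)^2-A_i^\pm=\pm\sigma^2I$. Hence $p(A_i^+)$ and $p^\#(A_i^-)$ are the matrices

$$M_\pm=e(\sigma^2)I+o(\sigma^2)A_i^\pm .$$

They have the same first column, so the mean of $\mathbf r$ contributes equally to $\mathbf EQ_i^+(p)$ and $\mathbf EQ_i^-(p^\#)$. With $a=e(\sigma^2)+o(\sigma^2)$ and $b=\sigma^2o(\sigma^2)$, the random part contributes

$$\|M_\pm K_i\|_F^2=\left\|\begin{bmatrix}a\pm b&\sigma a\\\sigma a&b\end{bmatrix}\right\|_F^2=(1+2\sigma^2)a^2+2b^2\pm2ab.\tag{5.2}$$

Since $|2ab|\le(a^2+2b^2)/\sqrt2$, either of these two numbers is at most $(\sqrt2+1)/(\sqrt2-1)=(1+\sqrt2)^2$ times the other. The blocks $[1]$ contribute equally. Summation gives the result. □

In the rest of the section, $C$ and $c$ denote positive absolute constants. We use the inequality of Carbery and Wright [3]: a nonzero real polynomial $g$ of degree at most two in independent standard Gaussian variables satisfies

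$$\Pr\big(|g|\le s(\mathbf Eg^2)^{1/2}\big)\le Cs^{1/2},\qquad s>0.\tag{5.3}$$

**LEMMA 5.2.** *For each block, each sign and $0<s<1$, with probability at least $1-Cs^{1/5}$ we have $Q_i^\pm(p)\ge s\,\mathbf EQ_i^\pm(p)$ simultaneously for all $p$.*

PROOF. First exclude the blocks $A_i^-$ with $\frac14\le\sigma\le1$. All other blocks have a complex eigenvector basis with condition number at most $C$. For the minus sign this follows by compactness, since the eigenvalues of $A_i^-/\|A_i^-\|$ are distinct for $\sigma\ne\frac12$, including in the limits $\sigma\to0$ and $\sigma\to\infty$. Thus $Q_i^\pm(p)$ is comparable with $\sum_j|p(\lambda_j)|^2|\zeta_j|^2$, where $\zeta_j$ are the eigenvector coordinates of $\mathbf r_i$. Applying (5.3) to each $|\zeta_j|^2$ proves the assertion, even with exponent $1/2$.

For an excluded block, write $A=A_i^-$, $\mathbf r_i=(r_1,r_2)$ and $R=\mathbf E\|\mathbf r_i\|^2$. Let $(f_i,0)$ be the mean of $\mathbf r_i$. Consider

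$$\Delta=\det[\mathbf r_i,A\mathbf r_i]=\sigma(r_1^2+r_2^2)-r_1r_2 .$$

As a polynomial in the two Gaussian variables, $\Delta$ has constant term $\sigma f_i^2$. Its quadratic part has norm bounded below, because $K_i$ is nonsingular and $\sigma$ lies in a compact interval. Equivalence of norms on quadratic polynomials gives

$$(\mathbf E\Delta^2)^{1/2}\ge c(1+f_i^2)\ge cR .$$

Writing $p(A)=c_0I+c_1A$, we have

$$Q_i^-(p)\ge\frac{c\,\Delta^2}{\|\mathbf r_i\|^2}(c_0^2+c_1^2),\qquad\mathbf EQ_i^-(p)\le CR\,(c_0^2+c_1^2).$$

By Markov's inequality, $\|\mathbf r_i\|^2\le s^{-1/5}R$ outside an event of probability $s^{1/5}$. If this bound holds and the assertion fails, then $|\Delta|\le Cs^{2/5}R$. By (5.3), that has probability at most $Cs^{1/5}$. □

**THEOREM 5.3.** *Let $H=\eta I$, and let $\mathbf r$ be given by (5.1).*

(i) *There is an absolute constant $C$ such that, for all $B,\mathbf f,\eta$, all $k\ge1$ and all $0<\theta<1$, both inequalities*

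$$\rho_k^\pm\le Ck^{5/2}\theta^{-3}\rho_k^\mp$$

*hold with probability at least $1-\theta$.*

(ii) *Fix $k$ and $\eta$. Consider a sequence of matrices $B$ of bounded norm whose ranks tend to infinity. Suppose that the empirical distributions of their nonzero singular values converge weakly to a measure with infinite support. Then, for any vectors $\mathbf f$ and any $\kappa>1+\sqrt2$, both inequalities $\rho_k^\pm\le\kappa\rho_k^\mp$ hold with probability tending to one.*

PROOF. Fix a sign and omit it from the notation. Work in $\Pi_k$ modulo the null space of $\mathbf EQ$, on which $Q$ vanishes almost surely. Choose a basis that is orthonormal for $\mathbf EQ$.

For (i), let $G_i$ be the matrix of $\mathbf EQ_i$. These matrices are positive semi-definite, their sum is $I$, and their traces sum to at most $k+1$. Let $G'$ be the sum of the $G_i$ over those blocks for which the conclusion of Lemma 5.2 fails. Then

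$$\mathbf E\operatorname{tr}G'\le C(k+1)s^{1/5},$$

and the matrix of $Q$ is at least $s(I-G')$. Take $s=c(\theta/k)^5$. With probability at least $1-\theta/4$ we have $\operatorname{tr}G'\le\frac12$, and hence $\rho_k^2\ge\frac s2\phi_k^2$.

On the other hand, Markov's inequality for the polynomial defining $\phi_k$ gives $\rho_k^2\le4\phi_k^2/\theta$ with probability at least $1-\theta/4$. Combining these estimates for both signs with Lemma 5.1 proves (i).

For (ii), let $\|p\|$ be any norm on $\Pi_k$. By (5.2), the average of $\|p(A_i)K_i\|_F^2$ over the blocks of order two converges to a quadratic form in $p$. This form is positive definite, because $a$ and $b$ cannot both vanish at infinitely many values of $\sigma$ unless $p=0$. Consequently there are constants $C_1,c_1>0$ such that, eventually along the sequence,

$$\|p(A)K\|^2\le C_1\|p\|^2,\qquad\mathbf EQ(p)\ge c_1\operatorname{rank}(B)\,\|p\|^2 .$$

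For a fixed vector $\mathbf a$, a fixed matrix $M$ and a standard Gaussian $\mathbf x_0$, the variance of $\|\mathbf a-M\mathbf x_0\|^2$ is $4\|M^T\mathbf a\|^2+2\|M^TM\|_F^2$. Therefore

$$\operatorname{Var}Q(p)\le4\|p(A)K\|^2\,\mathbf EQ(p)\le\frac{4C_1}{c_1\operatorname{rank}B}\,(\mathbf EQ(p))^2 .$$

By polarisation, the matrix of $Q$ tends to $I$ in probability. Thus $\rho_k/\phi_k\to1$ in probability, and Lemma 5.1 completes the proof. □

Part (i) also depends on the exactness of the leading block. For

$$H=\begin{bmatrix}2-h&t\\t&h\end{bmatrix},\qquad B=[\,h^{-1/2}\ \ 0\,],$$

the characteristic polynomial of $A^\pm$ is

$$\lambda^3-2\lambda^2+(\det H\mp h^{-1})\lambda\pm1 .$$

Starting from $h=1$ and any small $t\ne0$, we can vary $h$ and adjust $t$ so that this polynomial stays fixed for a chosen sign. For the other sign, different values of $h$ then give disjoint spectra. On a direct sum of $j$ such systems, one method terminates within three steps for every starting vector. The other almost surely needs at least $j$ steps.

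## 6 Summary.

Within the family (1.2), and for pure residuals, transposition is the only relation that yields a problem-by-problem comparison of preconditioners once the eigenvalues of the leading block may range over an interval. Apart from this, convergence curves that are possible separately are possible jointly, up to a constant factor, a fixed delay and an arbitrarily small widening of that interval. For the definite and indefinite diagonal preconditioners, strictly decreasing curves can be prescribed exactly if ill conditioning is allowed.

These results rest on specially constructed problems. They show that a comparison between inexact block preconditioners needs a further hypothesis, or must be made in a worst-case or average sense. They do not say that large differences are typical. For an exact leading block and a Gaussian starting vector, Theorem 5.3 shows that large differences between the two signs are improbable.
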